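# When Transferability and Discriminability Determine the Target Labels: A Sharp Threshold in the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric methods for unsupervised domain adaptation (UDA) ask that each class occupy the same feature subspace in both domains (transferability) and that different classes be separated (discriminability). Existing theory shows that these abilities are compatible when the target labels are given. It does not say whether attaining them without target labels yields the right classifier. We answer this question for linear encoders and generic $r$-dimensional class subspaces, in two domains of dimensions $D_s$ and $D_t$ with shared and private coordinates. The answer is governed by

$$k^*=\frac{2(D_s+D_t)}{r}-4 .$$

If more than $k^*$ classes are aligned and their feature subspaces meet only at the origin, then the encoders agree on the shared coordinates and discard the private ones. When both domains have the same classes, every target label is then correct. The class proportions and within-class distributions of the two domains may be unrelated. The threshold is sharp: below it, apart from at most one value of $k$, solutions with almost all labels wrong occur with positive probability. For Gaussian class subspaces observed with noise, a logarithmic factor more classes gives a target error bound that is linear in the observable nuclear-norm deficit. In that regime a polynomial-time spectral step turns a weakly correct labelling into a nearly perfect one.

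## 1 Introduction

In UDA, a classifier is learned from a labelled source domain and an unlabelled target domain. The usual strategy is to learn a representation in which the two domains look alike. The statistical version of this strategy matches distributions. Its guarantees contain a term that cannot be computed without target labels [2], and matching alone can fail [3], [4].

The geometric version matches subspaces. Luo, Ren, Xu and Liu [1] define transferability as equality of the source and target subspaces of each class, and discriminability as orthogonality between classes. They prove that one nuclear-norm objective can attain both. Their analysis uses the true target labels and treats the features as free variables, and they leave open learnability within a given class of encoders.

In practice the encoders and the target labels are chosen together, so a perfect geometry might be attained with the wrong labels. We study three problems for linear encoders, such as a linear layer on a frozen backbone.

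1. **Identifiability.** When do the two abilities force the correct target labels?
2. **Stability.** Does nearly attaining them imply a small target error?
3. **Computation.** Can unreliable pseudo-labels be corrected efficiently?

The number of classes turns out to play the role of supervision. With few classes, the encoders can realize any labelling, even with exact orthogonality. With many classes, the weakest form of discriminability leaves only the true labelling. Our contributions are as follows.

- We prove that aligning more than $k^*$ classes identifies the encoders and the labels (Theorem 1). This is the main result. It holds in every feature dimension, and it allows classes that occur in only one domain.
- We prove that the threshold is sharp (Theorem 2).
- Under noise, we prove a target error bound with dimension-free constants (Theorem 3) and a guarantee for a spectral algorithm (Theorem 4).

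Section 2 reviews earlier work. Section 3 gives the threshold, Section 4 treats noise and computation, and Section 5 concludes.

## 2 Related Works

**Identifiability in UDA.** Gulrajani and Hashimoto [10] identify a linear map between domains from asymmetries of the data distribution. Sturma et al. [11] and Timilsina et al. [12] identify the shared components of unpaired linear mixtures. We take the model of shared and private coordinates from them. Nonlinear results use many domains [13], a sparse Jacobian and one paired sample [14], or a common metric and a distribution without symmetries [15]. All of these match distributions, and they require the shared components to have the same law across domains. Label shift generally violates this requirement.

**Transferability and Discriminability.** Subspace alignment [5] and its version for several subspaces [6] are established UDA methods. The nuclear-norm criterion for discriminability is due to Qiu and Sapiro [7], and the interaction of the two abilities is studied in [8] and [1]. Zhou et al. [9] show that a near-optimal coding geometry can coexist with reversed target labels. These works do not give conditions under which the geometry determines the labels.

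**Generic Configurations.** The closest mathematical results ask when two lists of points have the same image under two projections, from $\mathbb P^2$ to $\mathbb P^1$ [16] or from $\mathbb P^3$ to $\mathbb P^2$ [17]. There the correspondence is known. Dense orbits of tuples of subspaces are studied in [18].

Our dimension count follows a method used in phase retrieval [20] and interference alignment [21]. As in the latter, we prove the converse by exhibiting one solution with a surjective derivative. Treating large eigenspaces separately is an idea from homomorphic sensing [19], where the unknown transformation belongs to a finite set. Here it belongs to a continuous family, because the basis of every class is unknown.

**Current Challenges.** Three difficulties remain.

1. Subspaces carry much less information than distributions.
2. The domains share coordinates, so the alignment equations are dependent, and their dependencies vary with the encoders.
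3. A guarantee must cover all encoders and all labellings at once, including the degenerate ones.

## 3 Theoretical Analysis

We write $\operatorname{col}$ for the column space, and $\|\cdot\|_\sigma$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. All proofs are in the supplementary material.

### 3.1 Geometric Views and Definitions

The latent space $\mathbb R^n$ has $c$ *content* coordinates, $p_s$ source-private coordinates and $p_t$ target-private coordinates. Put $D_s=c+p_s$ and $D_t=c+p_t$, and assume $D_s,D_t\ge 2r$.

There are finitely many classes, and class $i$ has a latent basis $X_i\in\mathbb R^{n\times r}$. Let $X_i^c$ consist of its content rows, $X_i^s$ of its content and source-private rows, and $X_i^t$ of its content and target-private rows. The source and target samples of class $i$ lie in

$$S_i=\operatorname{col}(M_sX_i^s),\qquad T_i=\operatorname{col}(M_tX_i^t),$$

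where $M_s$ and $M_t$ are unknown matrices of full column rank.

Our only probabilistic assumption in this section is that the matrices $X_i$ have a joint density. In particular, private coordinates may be highly predictive of the class. A class may occur in one domain or in both. The problem is *closed-set* if the same classes occur in both.

Let $g^s$ and $g^t$ be linear encoders into $\mathbb R^d$, for any $d$. A single shared encoder is a special case.

**Definition 1.** Let $I$ be a set of $k$ source classes, and let $\pi$ map $I$ injectively to the target classes. The triple $(g^s,g^t,\pi)$ is an *alignment of $k$ classes* if it has:

**(i) transferability:** $g^sS_i=g^tT_{\pi(i)}$ for all $i\in I$, and this subspace $U_i$ has dimension $r$;

**(ii) discriminability:** $U_i\cap U_j=\{0\}$ for all distinct $i,j\in I$.

Here $\pi(i)$ is the true class of the target data that receive label $i$. Condition (i) says that the rank criterion for transferability in [1], which equals $\sum_i\dim(g^sS_i\cap g^tT_{\pi(i)})$, attains its upper bound $kr$. Condition (ii) is much weaker than orthogonality. It only says that no nonzero feature belongs to two classes.

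The *latent forms* of the encoders are the $d\times n$ matrices $F$ and $G$ obtained from $g^sM_s$ and $g^tM_t$ by inserting zero columns at the private coordinates of the other domain. Thus $g^sS_i=\operatorname{col}(FX_i)$ and $g^tT_i=\operatorname{col}(GX_i)$.

### 3.2 Motivation: Counting Equations

Take $d=2r$. The encoders have $2r(D_s+D_t)$ entries. Changing the feature basis and rescaling one encoder account for $4r^2+1$ of them. Each aligned class imposes $r^2$ equations, so the equations outnumber the unknowns when $k\ge k^*$.

This count is only a heuristic. The true solution satisfies all the equations for every $k$, so they cannot be independent. Wrong solutions can also make equations repeat. For example, if $\pi$ swaps classes in pairs and $G=\operatorname{diag}(I_r,-I_r)F$, then half of the equations duplicate the other half. The proof classifies all such dependencies through the Jordan form of a matrix attached to $(F,G)$. It then shows that none of them helps beyond $k^*$.

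### 3.3 Principle of Identifying Target Labels

**Theorem 1.** *With probability one, every alignment of $k>k^*$ classes satisfies*

$$G=\mu F\quad\text{for some scalar }\mu\neq0 .$$

*Consequently:*

**(i)** *both encoders vanish on the private coordinates, and $g^sS_i=g^tT_i$ for every class $i$;*

**(ii)** *$\pi(i)=i$ whenever $\pi(i)\in I$, so an alignment of all classes in a closed-set problem has $\pi=\mathrm{id}$;*

**(iii)** *if $F$ has the largest possible rank, which is $c$, then $\pi(i)=i$ for all $i\in I$.*

If $c\ge2r$, projecting both domains onto the content aligns all the shared classes almost surely, with rank $c$. So when more than $k^*$ classes are shared, the alignments of maximal rank recover the whole content up to an invertible map. If $c<2r$, the theorem says that more than $k^*$ classes can never be aligned.

Discriminability is essential. With $d=r$ and generic encoders, every $U_i$ is the whole feature space, and transferability holds for every $\pi$.

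The target data need not be clustered beforehand.

**Corollary 1.** *Consider a closed-set problem with $k>k^*$ classes. Suppose that the source samples of class $i$ span $S_i$. Suppose also that each class has more than $k(r-1)$ target samples, any $r$ of which are linearly independent. With probability one, the following holds for all linear encoders and all assignments of pseudo-labels to the target samples.*

*If, for each $i$, the source features with label $i$ and the target features with pseudo-label $i$ span the same $r$-dimensional subspace, and these subspaces pairwise intersect in $\{0\}$, then every pseudo-label is correct.*

For example, if $D_s=D_t=2048$ and $r=30$, then 270 classes suffice.

### 3.4 Possibility of Spurious Alignment

**Theorem 2.** *Consider a closed-set problem with $k\ge2$ classes, and suppose that the density of the $X_i$ is positive everywhere.*

**(i)** *If $k\le k^*-1$, or if $k$ is even and $k<k^*$, then with positive probability there is an alignment of all classes in which $\pi$ has at most one fixed point.*

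**(ii)** *If $kr\le\min\{D_s,D_t\}$, then almost surely every permutation $\pi$ is realized by an alignment with mutually orthogonal $U_i$.*

Theorems 1 and 2 decide whether alignment almost surely identifies the labels for every $k$, except possibly $k=\lfloor k^*\rfloor$.

Part (ii) has a consequence for the balance state of [1]. Mutually orthogonal $r$-dimensional feature subspaces can be produced by linear encoders only if $kr\le\min\{D_s,D_t\}$. Hence, whenever a pair of linear encoders reaches that state with all class dimensions preserved, other pairs reach it with every wrong labelling. Identifiability requires more classes than can be made orthogonal.

## 4 A Geometry-Oriented Model

### 4.1 Overall Model and Analysis

In this section the problem is closed-set, and the entries of the $X_i$ are independent standard Gaussians. For a constant $\kappa$, we assume that $c\ge n/\kappa$ and that the singular values of $M_s$ and $M_t$ lie in $[1,\kappa]$.

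The learner sees $r$-dimensional subspaces whose principal angles to $S_i$ and $T_j$ are at most $\varepsilon$. These errors may be adversarial. Let $\tilde O_i^s$ and $\tilde O_j^t$ be orthonormal bases of the observed subspaces. The target data are thus clustered, but the class of each cluster is unknown. Put

$$\eta^2=\frac rn+\frac{n\log n}{kr}+\frac{\log k}{r},\qquad \operatorname{err}(\pi)=\frac{|\{i:\pi(i)\ne i\}|}{k}.$$

So $\eta$ is small when $\log k\ll r\ll n$ and $k\gg(n/r)\log n$. The last condition exceeds the order of $k^*$ only by a logarithm.

**Discriminability.** The encoders have *margin $\gamma$* if $\|g^s\|_\sigma,\|g^t\|_\sigma\le1$ and the matrices $g^s[\tilde O^s_i,\tilde O^s_j]$, for $i\neq j$, and $g^t\tilde O^t_j$ have full column rank with all singular values at least $\gamma$.

**Transferability.** Let $Z_i^s$ and $Z_i^t$ be orthonormal bases of $\operatorname{col}(g^s\tilde O_i^s)$ and $\operatorname{col}(g^t\tilde O^t_{\pi(i)})$. Let $\theta_{i1},\dots,\theta_{ir}$ be the principal angles between these subspaces. The nuclear-norm principle of [1] becomes

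$$\mathcal L_{\rm TB}=\sum_i\big(\|Z_i^s\|_*+\|Z_i^t\|_*-\|[Z_i^s,Z_i^t]\|_*\big)=\sum_{i,a}\Big(2-\sqrt{2+2\sin\theta_{ia}}\Big).$$

The second equality holds because the Gram matrix of $[Z_i^s,Z_i^t]$ has eigenvalues $1\pm\cos\theta_{ia}$. By concavity, $\sqrt{2+2x}\ge\sqrt2+(2-\sqrt2)x$ on $[0,1]$. Therefore

$$\mathcal E:=\frac1{kr}\sum_{i,a}\sin^2\theta_{ia}\ \le\ 1-\frac{\mathcal L_{\rm TB}}{(2-\sqrt2)kr}.$$

The margin and both sides of this inequality can be computed without target labels.

**Theorem 3.** *There is $C=C(\kappa,\gamma)$ such that, if $\eta+\varepsilon\le1/C$, the following holds with probability at least $1-C/n$. For all encoders with margin $\gamma$ and all permutations $\pi$,*

$$\operatorname{err}(\pi)+\frac1n\min_{\mu\in\mathbb R}\|G-\mu F\|_F^2\ \le\ C\,(\mathcal E+\varepsilon^2).$$

*If $\gamma\le1/(12\kappa^{3/2})$, then some encoders with margin $\gamma$ have $\mathcal E\le C\varepsilon^2$ for $\pi=\mathrm{id}$.*

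For such $\gamma$, minimizing $\mathcal E$ under the margin constraint gives error $O(\varepsilon^2)$. The bound contains no joint-error term and no additive complexity term.

### 4.2 Algorithm

Theorem 3 does not provide an efficient minimizer. UDA methods usually start from unreliable pseudo-labels, and we show that very weak ones suffice. The scheme of fitting a map and then rematching is familiar from word translation [22].

> **Algorithm 1: Spectral relabelling**
>
> **Input:** the bases $\tilde O_i^s$, $\tilde O_j^t$ and an initial permutation $\pi_0$.
>
> Write $w_W(i,j)=\|(\tilde O_i^s)^\top W\tilde O_j^t\|_F$.
>
> 1. Find $\hat W$ maximizing $\sum_i w_W(i,\pi_0(i))^2$ subject to $\|W\|_F=1$.
> 2. Return a permutation $\hat\pi$ maximizing $\sum_i w_{\hat W}(i,\pi(i))^2$.

Step 1 is a symmetric eigenvector problem and Step 2 is a linear assignment problem, so both take polynomial time.

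**Theorem 4.** *For each $L$ there is $C=C(\kappa,L)$ such that the following holds with probability at least $1-C/n$. Suppose that $\|[\tilde O_1^t,\dots,\tilde O_k^t]\|_\sigma^2\le Lkr/n$. Then, for every $\pi_0$ that is correct on at least a fraction $C(\eta+\varepsilon)^2$ of the classes,*

$$\operatorname{err}(\hat\pi)\le C(\eta+\varepsilon)^2 .$$

The spectral-norm condition is observable, and it prevents the noise from concentrating in a few directions. The mistakes of $\pi_0$ may depend arbitrarily on the data.

## 5 Conclusion

For linear encoders and generic class subspaces, transferability and pairwise discriminability determine the target labels once the number of classes exceeds $2(D_s+D_t)/r-4$. This threshold is sharp up to one class. With a logarithmic factor more Gaussian classes, the conclusion is stable under noise and can be reached efficiently from weak pseudo-labels.

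The results have limits. The classes have a common dimension, which the encoders must preserve. The threshold concerns Definition 1, and stronger forms of discriminability may need fewer classes. The algorithm needs target clusters and a nontrivial initial labelling. Nonlinear encoders remain open, and we report no experiments.

## Supplementary Material

### A. Proof of Theorem 1

We count dimensions of constructible sets over $\mathbb C$.

For a square matrix $A$, let $e_{\mu,l}(A)$ be the number of its Jordan blocks with eigenvalue $\mu$ and size at least $l$. These numbers decrease in $l$ and sum to the size of $A$. We use three standard facts [23, Ch. VIII].

- The solutions $\omega$ of $\omega A=B\omega$ form a space of dimension $\sum_{\mu,l}e_{\mu,l}(A)\,e_{\mu,l}(B)$.
- The conjugacy class of $A$ has codimension $\sum_{\mu,l}e_{\mu,l}(A)^2$.
- If $A$ is invertible, then $e_{\beta,l}(A^\ell)=\sum_{\mu^\ell=\beta}e_{\mu,l}(A)$.

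Put $D=D_s+D_t$ and $\Delta=r(k-k^*)=kr+4r-2D$. This is a positive integer. Since $D\ge4r$, we have $k\ge5$. Since $n\ge D/2$,

$$n-2r\ \ge\ \Big(\frac k4-1\Big)r-\frac\Delta4. \tag{1}$$

**Step 1: A generic rank inequality.** Let $\mathcal X$ be the space of all complex tuples $X=(X_i)$. There is a nonempty Zariski-open set $\mathcal X_0\subset\mathcal X$ on which every matrix $E$ with $n$ columns and rank $\rho$ satisfies

$$\sum_i(r-a_i)(\rho-a_i)\le\rho(n-\rho),\qquad a_i=\operatorname{rk}(EX_i). \tag{2}$$

Indeed, the row space of $E$ has $\rho(n-\rho)$ parameters. For a fixed row space, prescribing the ranks $a_i$ cuts out a subset of $\mathcal X$ whose codimension is the left side of (2). So each of the finitely many rank patterns violating (2) occurs only on a set of dimension less than $\dim\mathcal X$.

**Step 2: Reduction to $d=2r$.** Suppose that an alignment has $G\notin\mathbb RF$. There is a matrix $Q\in\mathbb R^{2r\times d}$ for which $QF$ and $QG$ are linearly independent. To see this, take as one row a vector $y$ with $yF\ne0$. If $yG=\mu yF$ for some $\mu$, take as another row a vector $y'$ with $y'(G-\mu F)\ne0$.

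A generic $Q$ therefore has this property, and it is also injective on every $U_i+U_j$. Replacing $F,G$ by $QF,QG$, we may assume $d=2r$.

Fix one of the finitely many pairs $(I,\pi)$. Let $\mathcal S$ be the set of complex tuples $(F,G,B,X)$ in which $F$ and $G$ are $2r\times n$ matrices with the prescribed zero columns, $B=(B_i)_{i\in I}\in GL_r^{\,k}$, $X\in\mathcal X_0$, and

$$GX_{\pi(i)}=FX_iB_i\quad(i\in I), \tag{3}$$

$$[FX_i,FX_j]\ \text{is invertible for distinct } i,j\in I,\qquad G\notin\mathbb CF. \tag{4}$$

On $\mathcal S$, both $F$ and $G$ have rank $2r$. We will prove

$$\dim\mathcal S\le\dim\mathcal X+4r^2. \tag{5}$$

This suffices. The group $GL_{2r}\times\mathbb C^*$ acts freely on each fibre of $\mathcal S\to\mathcal X$ by $(F,G,B)\mapsto(QF,tQG,tB)$. Every nonempty fibre thus has dimension at least $4r^2+1$. By (5), the image lies in a proper algebraic subset of $\mathcal X$, and the real points of such a subset have Lebesgue measure zero.

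**Step 3: The common part of the encoders.** Let $\mathcal R\subset\mathbb C^{1\times2r}$ be the largest subspace with $\mathcal RF=\mathcal RG$. It exists because this property is preserved under sums. Put $h=\dim\mathcal R\le2r$.

There is a unique invertible operator $A$ on $\mathcal R$ with $yG=(yA)F$ for all $y\in\mathcal R$. Write $e_{\mu,l}=e_{\mu,l}(A)$. The vectors in $\mathcal RF=\mathcal RG$ are supported on the content coordinates.

Partition the eigenvalues of $A$ into *families*, placing two in the same family when their ratio is a root of unity of order dividing $k!$. The *type* of $(F,G)$ records the Jordan block sizes for each eigenvalue, the families, and the ratios within each family. There are finitely many types. Ordering the eigenvalues, when needed, does not change any dimension below.

Consider a type with $f$ families. Its pairs $(F,G)$ are specified by:

- the subspace $\mathcal R$, with $h(2r-h)$ parameters;
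- the restriction of $F$ to $\mathcal R$, with at most $hc$ parameters;
- the operator $A$, with $h^2-\sum e_{\mu,l}^2+f$ parameters;
- the other $2r-h$ rows of both matrices, with at most $(2r-h)D$ parameters.

Since $D-c=n$ and $h=\sum e_{\mu,l}$, these pairs form a set of dimension at most

$$2rD+f-\sum_{\mu,l}e_{\mu,l}\,(e_{\mu,l}+n-2r). \tag{6}$$

**Step 4: The dependencies among the equations.** For fixed $(F,G,B)$, (3) is a system of $2kr^2$ homogeneous linear equations in $X$. A linear dependency among them is a tuple of matrices $\omega_i\in\mathbb C^{r\times2r}$ such that

$$\sum_{i\in I}\operatorname{tr}\big(\omega_i(GX_{\pi(i)}-FX_iB_i)\big)=0\quad\text{for all }X.$$

Comparing the coefficients of $X_j$ gives

$$\omega_{\pi^{-1}(j)}G=B_j\omega_jF, \tag{7}$$

where a term with an undefined index is zero.

The arrows $i\to\pi(i)$ form disjoint paths and cycles. Since $F$ and $G$ have full row rank, (7) forces $\omega_i=0$ along every path.

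On the cycles, (7) shows that the span $\mathcal R'$ of the rows of all the $\omega_i$ satisfies $\mathcal R'G=\mathcal R'F$. Hence $\mathcal R'\subset\mathcal R$, and (7) becomes $\omega_iA=B_{\pi(i)}\omega_{\pi(i)}$. On a cycle $\tau$ of length $\ell$ with a chosen base point $i$, the dependency is therefore determined by $\omega_i$, and

$$\omega_iA^\ell=B_\tau\omega_i,\qquad B_\tau=B_{\pi(i)}B_{\pi^2(i)}\cdots B_{\pi^\ell(i)}.$$

For each eigenvalue $\beta$ of $A^\ell$, put $m_{\tau,\beta,l}=e_{\beta,l}(B_\tau)$. The cycle contributes at most $\sum_{\beta,l}m_{\tau,\beta,l}\,e_{\beta,l}(A^\ell)$ independent dependencies.

Prescribing the numbers $m_{\tau,\beta,l}$ imposes codimension at least $\sum_{\beta,l}m_{\tau,\beta,l}^2$ on $B_\tau$. Indeed, each other eigenvalue of $B_\tau$ supplies one parameter but adds at least one to the codimension of the conjugacy class. The same codimension is imposed on $B$, because $B_\tau$ can replace one of its factors as a coordinate.

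Thus, for fixed $(F,G)$ and fixed numbers $m$, the solutions $(B,X)$ have dimension at most

$$kr^2+\dim\mathcal X-2kr^2+\sum_{\tau,\beta,l}m_{\tau,\beta,l}\big(e_{\beta,l}(A^{\ell_\tau})-m_{\tau,\beta,l}\big). \tag{8}$$

Call the part of $\mathcal S$ with a given type and given numbers $m$ a *stratum*. There are finitely many strata. Add (6) and (8), and use $2rD-kr^2=4r^2-r\Delta$. Each stratum then has dimension at most

$$\dim\mathcal X+4r^2-r\Delta+\sum_\Lambda\Gamma_\Lambda, \tag{9}$$

where $\Lambda$ runs over the families and

$$\Gamma_\Lambda=1-\sum_{\mu\in\Lambda,\,l}e_{\mu,l}(e_{\mu,l}+n-2r)+\sum_\tau\ \sum_{\beta\in\Lambda^{\ell_\tau},\,l}m_{\tau,\beta,l}\big(e_{\beta,l}(A^{\ell_\tau})-m_{\tau,\beta,l}\big).$$

Here $\Lambda^\ell=\{\mu^\ell:\mu\in\Lambda\}$. These sets are disjoint for distinct families, because $\ell$ divides $k!$.

**Step 5: The contribution of one family.** Put $h_\Lambda=\sum_{\mu\in\Lambda,\,l}e_{\mu,l}$. We claim that on every nonempty stratum

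$$\Gamma_\Lambda\le1+\frac{h_\Lambda\Delta}{4}. \tag{10}$$

*Case 1: all $e_{\mu,l}\le r$.* We have $m(e-m)\le e^2/4$. By Cauchy–Schwarz,

$$e_{\beta,l}(A^\ell)^2\le\ell\sum_{\mu^\ell=\beta}e_{\mu,l}^2 .$$

The cycle lengths sum to at most $k$, so the last term of $\Gamma_\Lambda$ is at most $\frac k4\sum_{\mu\in\Lambda,\,l}e_{\mu,l}^2$. Each $e=e_{\mu,l}$ therefore contributes at most

$$\Big(\frac k4-1\Big)e^2-e(n-2r)\ \le\ e\Big[\Big(\frac k4-1\Big)r-(n-2r)\Big]\ \le\ \frac{e\Delta}4, \tag{11}$$

by (1). This proves (10).

*Case 2: some $e_{\mu,l}>r$.* Since $h\le2r$, we must have $l=1$, and all the other numbers $e_{\mu',l'}$ are less than $r$. Put $e=e_{\mu,1}$ and $E=G-\mu F$. The left kernel of $E$ is the $\mu$-eigenspace of $A$. So $\rho=\operatorname{rk}E$ equals $2r-e$, and $\rho\ge1$ by (4).

First, every cycle is a fixed point. Otherwise, take distinct $i,j\in I$ with $j=\pi(i)$. Since $e>r$, there is $y\ne0$ with $yE=0$ and $yFX_i=0$. Then

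$$\mu\,yFX_j=yGX_j=yFX_iB_i=0,$$

which contradicts (4).

So $\Gamma_\Lambda-1$ is a sum of separate terms, one for each eigenvalue and each $l$. All terms except that of $(\mu,1)$ satisfy (11). The remaining term is

$$\Gamma_0=\sum_{i:\,\pi(i)=i}m_i(e-m_i)-e(n-\rho),\qquad m_i=\dim\ker(B_i-\mu I_r).$$

It suffices to show $\Gamma_0\le0$. If there is at most one fixed point, this follows from $m_i(e-m_i)\le e^2/4$ and $n-\rho\ge e$.

Suppose there are at least two. For a fixed point $i$ we have $EX_i=FX_i(B_i-\mu I_r)$. Hence $a_i=\operatorname{rk}(EX_i)=r-m_i$, and $\operatorname{col}(EX_i)\subset\operatorname{col}(FX_i)\cap\operatorname{col}E$. By (4), distinct fixed points satisfy

$$a_i+a_j\le\rho. \tag{12}$$

All terms on the left of (2) are nonnegative, so (2) holds with the sum restricted to the fixed points. Using this and $e+\rho=2r$, we obtain

$$\rho\,\Gamma_0\le\sum_im_i\big[\rho(e-m_i)-e(\rho-a_i)\big]=r\sum_im_i(2a_i-\rho).$$

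By (12), at most one index $i$ has $2a_i>\rho$. If there is such an index, take any other fixed point $j$. Then $m_j\ge m_i$ and $2a_j-\rho\le-(2a_i-\rho)$, so these two terms have a nonpositive sum. All remaining terms are nonpositive. Hence $\Gamma_0\le0$, and (10) follows.

**Step 6: Conclusion.** Each $\Gamma_\Lambda$ is an integer.

If $h_\Lambda\ge2$, then $x=h_\Lambda\Delta$ is an integer with $x\ge2$, and (10) gives $\Gamma_\Lambda\le1+\lfloor x/4\rfloor\le x/2$.

If $h_\Lambda=1$, each cycle contributes $m(1-m)\le0$, so $\Gamma_\Lambda\le-(n-2r)\le0$.

Therefore $\sum_\Lambda\Gamma_\Lambda\le h\Delta/2\le r\Delta$, and (9) gives (5). This proves that $G=\mu F$ almost surely, and $\mu\ne0$ because $G\ne0$.

Assertion (i) follows from the zero columns of $F$ and $G$. If $j=\pi(i)\in I$, then $U_j=\operatorname{col}(GX_j)=U_i$, so $j=i$. This is (ii).

If $F$ has rank $c$, then it is injective on the content, so $\operatorname{col}X_i^c=\operatorname{col}X^c_{\pi(i)}$. Also $c\ge2r$ by discriminability, so distinct classes almost surely have distinct content subspaces. This is (iii). ∎

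### B. Proof of Corollary 1

Let $U_i=g^sS_i$. By the pigeonhole principle, some $r$ target samples of class $j$ share a pseudo-label $\phi(j)$. They span $T_j$, so $g^tT_j\subset U_{\phi(j)}$.

A nonzero feature of class $j$ with pseudo-label $i$ lies in $U_i\cap U_{\phi(j)}$, which forces $i=\phi(j)$. Each $U_i$ is spanned by the features with pseudo-label $i$. Hence $\phi$ is surjective, and so bijective, and $g^tT_j=U_{\phi(j)}$.

Thus $g^t$ is injective on $T_j$, and every sample of class $j$ has pseudo-label $\phi(j)$. Theorem 1(ii), applied with $\pi=\phi^{-1}$, gives $\phi=\mathrm{id}$. ∎

### C. Proof of Theorem 2

For (ii), the $kr$ basis vectors of each domain are almost surely linearly independent. Map the bases of $S_i$ and $T_{\pi(i)}$ to the $i$-th block of $r$ standard basis vectors of $\mathbb R^{kr}$.

For (i), assume by symmetry that $D_s\le D_t$. Put $w_s=D_s-2r$ and $w_t=D_t-2r$. Let $\pi$ be a product of $\lfloor k/2\rfloor$ disjoint transpositions. Since $M_s$ and $M_t$ are injective, we may choose the encoders as matrices $F,G$ acting directly on $X_i^s,X_i^t$.

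**A special solution.** Choose diagonal $r\times r$ matrices $N_i$ with $N_{\pi(i)}=-N_i$, and matrices $V_i\in\mathbb R^{w_t\times r}$. Let

$$X_i^t=\begin{pmatrix}I_r\\N_i\\V_i\end{pmatrix},$$

and let $X_i^s$ consist of its first $D_s$ rows. This is a point of the model, with the first $c$ rows as content.

Take $F=[I_{2r},0]$ and $G=[\operatorname{diag}(I_r,-I_r),0]$. Then $FX_i^s=GX^t_{\pi(i)}$, and their common column space is the graph of $N_i$. For generic $N$, these graphs pairwise intersect in $\{0\}$.

Split each encoder into two blocks of $r$ rows. Near this point, transferability is equivalent to the equations

$$F_2X_i^s(F_1X_i^s)^{-1}-G_2X^t_{\pi(i)}(G_1X^t_{\pi(i)})^{-1}=0\qquad(1\le i\le k).$$

Their derivative in the encoders is

$$(\dot F_2-N_i\dot F_1)X_i^s-(\dot G_2-N_i\dot G_1)X^t_{\pi(i)}. \tag{13}$$

Suppose that (13) is surjective. The implicit function theorem then gives solutions for all nearby $X$, and discriminability persists by continuity. This nonempty open set has positive probability. It remains to prove surjectivity for some generic $(N,V)$.

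**Surjectivity.** Regard a list of $k$ row vectors of length $r$ as a function on the grid $\{1,\dots,k\}\times\{1,\dots,r\}$. Let $H$ be the span of the rows of $(X_i^s)_i$ and $(X^t_{\pi(i)})_i$. Put $t_a(i)=(N_i)_{aa}$.

Row $a$ of (13) ranges over $H+t_aH$, and different rows involve disjoint variables. We therefore need $H+t_aH$ to contain all functions, for every $a$. For each $a$ this is a Zariski-open condition on $(N,V)$, so it suffices to give one example for each $a$. Fix $a$ and a generic $N$.

A *cell* is a set $\{i,\pi(i)\}\times\{b\}$ with $\pi(i)\ne i$. Call a function even or odd according to its behaviour under $\pi$.

For each of the first $w_s$ rows $v$ of $(V_i)_i$, the space $H$ contains both $v$ and $v\circ\pi$, and hence the even and odd parts of $v$. For each other row, it contains $v\circ\pi$. So we can choose $V$ such that $H$ contains any prescribed $w_s$ odd functions and $w_t$ even functions.

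If a nonzero even or odd function is supported on one cell, then it and its product with $t_a$ span all functions on that cell. We can thus arrange that $H+t_aH$ contains all functions supported on any chosen $w_s+w_t$ cells.

In addition, $H+t_aH$ contains the four functions that equal $1$, $t_a$, $t_b$, $t_at_b$ on column $b$ and vanish elsewhere. We use them as follows.

- **Even $k$.** For $b\ne a$, their restrictions span the functions on two cells of column $b$. For $b=a$, they span the functions on one cell. If $k=2$, nothing remains. Otherwise $kr/2-2r+1$ cells remain. This is at most $w_s+w_t$ exactly when $kr\le2(D_s+D_t)-4r-2$. Since $kr$ is even, that is equivalent to $k<k^*$.
- **Odd $k$.** In each column, the restrictions of $1$, $t_a$, $t_at_b$ span the functions on the fixed class and one cell. Their values there are $(1,1,1)$, $(0,x,-x)$ and $(0,xy,xy)$, with $xy\ne0$. So $(k-3)r/2$ cells remain, and this is at most $w_s+w_t$ exactly when $k\le k^*-1$.

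In both cases, choose $V$ to cover the remaining cells. Then $H+t_aH$ contains all functions supported on those cells and restricts onto all functions on their complement. Hence it contains all functions. ∎

### D. Proofs of Theorems 3 and 4

We use three published inequalities.

- The singular values of a standard Gaussian $p\times q$ matrix, with $p\ge q$, lie in $[\sqrt p-\sqrt q-t,\sqrt p+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$ [24].
- Let $Y_i$ be independent positive semidefinite $m\times m$ matrices with $\|Y_i\|_\sigma\le R$ and $\|\sum\mathbb EY_i\|_\sigma\le u$. Then $\Pr(\|\sum Y_i\|_\sigma\ge t)\le m2^{-t/R}$ for $t\ge2eu$ [25].
- A $b$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $bt$ with probability at most $e^{-t^2/2}$ [26].

Below, $C$, $\lesssim$ and $\asymp$ involve constants depending only on $\kappa$, $\gamma$ and $L$. We may assume that $\eta+\varepsilon$ is below any prescribed constant of this kind. For Theorem 4, the statement is otherwise vacuous once $C$ is large.

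**Lemma 1.** *With probability at least $1-C/n$, the following hold.*

**(a)** *$\|X_i\|_\sigma\le3\sqrt n$ and $\|[X_1,\dots,X_k]\|_\sigma\le3\sqrt{kr}$. For $i\ne j$, the singular values of $[X_i^c,X_j^c]$ are at least $\sqrt c/2$. For every set $J$ of at least $k/2$ classes, $\sum_{i\in J}X_iX_i^\top\succeq\frac{kr}8I_n$.*

**(b)** *For every $W\in\mathbb R^{n\times n}$ of trace zero,*

$$\sum_i\|X_i^\top WX_i\|_F^2\lesssim\eta^2krn\|W\|_F^2 .$$

**(c)** *For every $W\in\mathbb R^{n\times n}$ and every permutation $\pi$,*

$$\sum_{i:\,\pi(i)\ne i}\|X_i^\top WX_{\pi(i)}\|_F^2\lesssim\eta^2krn\|W\|_F^2 .$$

*Proof.* Note that $\eta^2krn=kr^2+n^2\log n+nk\log k$. Also $r\le\eta^2n$, $\log k\le\eta^2r$ and $k\ge\eta^{-4}\log n$.

(a) Apply the first inequality with union bounds. For the four assertions take $t=\sqrt n$, $\sqrt{kr}$, $\sqrt c/4$ and $\sqrt{kr}/4$, respectively. The last union bound is over at most $2^k$ sets.

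(b) On the traceless matrices, consider the quadratic forms $W\mapsto\|X_i^\top WX_i\|_F^2$. Replace the $i$-th form by zero when $\|X_i\|_\sigma>3\sqrt n$. Each form then has norm at most $81n^2$. For $\operatorname{tr}W=0$,

$$\mathbb E\|X_i^\top WX_i\|_F^2=r(r-1)\|W\|_F^2+r\big(\|W\|_F^2+\operatorname{tr}W^2\big)\le2r^2\|W\|_F^2 .$$

By the second inequality, the sum of the forms has norm at most $C(kr^2+n^2\log n)$, except with probability $1/n$. On the event in (a), no form was replaced.

(c) The pairs $(i,\pi(i))$ with $\pi(i)\ne i$ split into three sets, each consisting of pairs with no index in common. There are at most $(k+1)^k$ sets of this kind. Fix one, say $\mathcal P$.

Condition on the matrices $X_i$ at its first indices, and suppose that they satisfy the two upper bounds in (a). Let $\psi$ be the operator norm, between Frobenius norms, of

$$W\mapsto(X_i^\top WX_j)_{(i,j)\in\mathcal P}.$$

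As a function of the matrices $X_j$ at the second indices, $\psi$ is $3\sqrt n$-Lipschitz. Moreover,

$$\sum_{\mathcal P}\mathbb E\|X_i^\top WX_j\|_F^2=r\sum_{\mathcal P}\|X_i^\top W\|_F^2\le9kr^2\|W\|_F^2 .$$

The truncation argument of (b) therefore bounds the median of $\psi^2$ by $C(kr^2+n^2\log n)$. Apply the third inequality with $t^2=4k\log(k+1)$ and take a union bound over $\mathcal P$. The additional failure probability is at most $(k+1)^{-k}\le1/n$. ∎

Work on the event of Lemma 1. Using principal vectors, choose orthonormal bases $O_i^s$ of $S_i$ and $O_j^t$ of $T_j$ within spectral distance $\varepsilon$ of the observed bases. Then

$$M_sX_i^s=O_i^sR_i^s,\qquad M_tX_j^t=O_j^tR_j^t, \tag{14}$$

where the singular values of $R_i^s$ and $R_j^t$ lie in $[\sqrt c/2,\,3\kappa\sqrt n]$.

**Proof of Theorem 3.** For $\varepsilon\le\gamma/4$, the encoders have margin $\gamma/2$ on the true subspaces.

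The vector of sines of the principal angles between $\operatorname{col}(g^sO_i^s)$ and $\operatorname{col}(g^s\tilde O_i^s)$ has Euclidean norm at most $\sqrt r\,\varepsilon/\gamma$. The same holds in the target domain. This norm is a metric on subspaces, since it equals $2^{-1/2}$ times the Frobenius distance between their projectors. Hence the value $\mathcal E_0$ of $\mathcal E$ on the true subspaces satisfies

$$\mathcal E_0\lesssim\mathcal E+\varepsilon^2,\qquad \mathcal E\lesssim\mathcal E_0+\varepsilon^2. \tag{15}$$

By (14), the singular values of $F[X_i,X_j]$ and $GX_j$ are $\asymp\sqrt n$. Also $\|F\|_\sigma,\|G\|_\sigma\le\kappa$. Let $P_i$ be the orthogonal projector onto $\operatorname{col}(FX_i)$. For every matrix $Y$,

$$\|P_iY\|_F^2\lesssim\frac1n\|X_i^\top F^\top Y\|_F^2. \tag{16}$$

Put

$$R=\sum_i\|(I_d-P_i)GX_{\pi(i)}\|_F^2\ \lesssim\ krn\,\mathcal E_0 .$$

Suppose first that $\operatorname{err}(\pi)>1/2$. Apply (16) and Lemma 1(c) with $W=F^\top G$, for which $\|W\|_F^2\le\kappa^4n$. This gives

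$$R\ge\sum_{\pi(i)\ne i}\|GX_{\pi(i)}\|_F^2-C\eta^2krn\ \gtrsim\ krn .$$

So $\mathcal E_0\gtrsim1$. The claimed bound follows, because its left side is at most $1+\kappa^2$.

Now suppose that $\operatorname{err}(\pi)\le1/2$. Let $\mu$ minimize $\|G-\mu F\|_F$, and put $E=G-\mu F$. Then $\operatorname{tr}(F^\top E)=0$. At a fixed point of $\pi$ we have $(I_d-P_i)GX_i=(I_d-P_i)EX_i$. Lemma 1(a), (16) and Lemma 1(b) give

$$R\ge\Big(\frac{kr}8-C\eta^2kr\Big)\|E\|_F^2\ \gtrsim\ kr\|E\|_F^2. \tag{17}$$

For $j=\pi(i)\ne i$, the margin gives $\|(I_d-P_i)FX_j\|_F\gtrsim\sqrt{rn}\gtrsim\|FX_j\|_F$. Hence

$$\sqrt{rn}\lesssim\|GX_j\|_F\le|\mu|\,\|FX_j\|_F+\|EX_j\|_F\lesssim\|(I_d-P_i)GX_j\|_F+\|EX_j\|_F .$$

Square this and sum over the mislabelled classes. Lemma 1(a) and (17) yield

$$krn\operatorname{err}(\pi)\lesssim R+9kr\|E\|_F^2\lesssim R .$$

Together with (15) and (17), this proves the bound.

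Finally, let $g^s$ and $g^t$ be the content rows of the pseudoinverses $M_s^+$ and $M_t^+$. They have $\mathcal E_0=0$ for $\pi=\mathrm{id}$. By (14) and Lemma 1(a), their margin on the true subspaces is at least $1/(6\kappa^{3/2})$. On the observed subspaces it is at least half of that. Now apply (15). ∎

**Proof of Theorem 4.** Put $\xi=\eta+\varepsilon$ and $\nu=\sqrt{kr/n}$, and let $\|W\|_F=1$. First,

$$\big|w_W(i,j)-\|(O_i^s)^\top WO_j^t\|_F\big|\le\varepsilon\big(\|W\tilde O_j^t\|_F+\|(O_i^s)^\top W\|_F\big).$$

Along any permutation, the squares of the right side sum to at most $C\varepsilon^2\nu^2$. This uses the hypothesis on the $\tilde O_j^t$, together with (14) and Lemma 1(a) for the $O_i^s$.

Let $\bar W$ be $M_s^\top WM_t$, padded with zeros to an $n\times n$ matrix. By (14),

$$\|(O_i^s)^\top WO_j^t\|_F\asymp\frac1n\|X_i^\top\bar WX_j\|_F .$$

Let $P_c$ be the projector onto the content coordinates. The diagonal of $\bar W$ is supported on those coordinates. We can therefore write $\bar W=\mu(W)P_c+W'$ with $\operatorname{tr}W'=0$ and $\|W'\|_F\le\|\bar W\|_F\le\kappa^2$. By Lemma 1(a), $\|X_i^\top P_cX_i\|_F\asymp n\sqrt r$.

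Lemma 1(c) and (b) now give, for every permutation $\pi$ and every set $J$ of classes,

$$\Big(\sum_{\pi(i)\ne i}w_W(i,\pi(i))^2\Big)^{1/2}\le C\xi\nu, \tag{18}$$

$$C^{-1}|\mu(W)|\sqrt{r|J|}-C\xi\nu\ \le\ \Big(\sum_{i\in J}w_W(i,i)^2\Big)^{1/2}\le\ C|\mu(W)|\sqrt{r|J|}+C\xi\nu. \tag{19}$$

Let $\pi_0$ be correct on exactly $\alpha k$ classes. Take $W_0$ of unit norm proportional to $(g^s)^\top g^t$, where $g^s,g^t$ are the content encoders from the previous proof. Then $\bar W_0$ is a multiple of $P_c$, and $\mu(W_0)\ge n^{-1/2}$.

Compare $\hat W$ with $W_0$ in Step 1 of the algorithm. By (18) and (19),

$$C^{-1}\sqrt\alpha\,\nu-C\xi\nu\ \le\ C|\mu(\hat W)|\sqrt{n\alpha}\,\nu+2C\xi\nu .$$

If $\alpha$ is at least a sufficiently large multiple of $\xi^2$, it follows that $|\mu(\hat W)|\gtrsim n^{-1/2}$.

Let $J$ be the set of classes on which $\hat\pi$ is wrong. Comparing $\hat\pi$ with the identity in Step 2 gives

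$$\sum_{i\in J}w_{\hat W}(i,i)^2\le\sum_{i\in J}w_{\hat W}(i,\hat\pi(i))^2 .$$

By (18) and (19), $\nu\sqrt{|J|/k}\lesssim\xi\nu$. Hence $\operatorname{err}(\hat\pi)\lesssim\xi^2$. ∎

## References

[1] Y.-W. Luo, C.-X. Ren, X.-L. Xu and Q. Liu, "Geometric understanding of discriminability and transferability for visual domain adaptation," arXiv:2407.09524, 2024.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan, "A theory of learning from different domains," *Machine Learning*, 2010.

[3] S. Ben-David, T. Lu, T. Luu and D. Pál, "Impossibility theorems for domain adaptation," *AISTATS*, 2010.

[4] H. Zhao, R. Tachet des Combes, K. Zhang and G. Gordon, "On learning invariant representations for domain adaptation," *ICML*, 2019.

[5] B. Fernando, A. Habrard, M. Sebban and T. Tuytelaars, "Unsupervised visual domain adaptation using subspace alignment," *ICCV*, 2013.

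[6] K. Thopalli et al., "Multiple subspace alignment improves domain adaptation," arXiv:1811.04491, 2018.

[7] Q. Qiu and G. Sapiro, "Learning transformations for clustering and classification," *JMLR*, 2015.

[8] X. Chen, S. Wang, M. Long and J. Wang, "Transferability vs. discriminability: Batch spectral penalization for adversarial domain adaptation," *ICML*, 2019.

[9] M. Zhou, G. Bi, V. Lanfranchi and P. Yang, "On the limits of maximal coding rate reduction for out-of-distribution generalisation," arXiv:2609.21001, 2026.

[10] I. Gulrajani and T. Hashimoto, "Identifiability conditions for domain adaptation," *ICML*, 2022.

[11] N. Sturma, C. Squires, M. Drton and C. Uhler, "Unpaired multi-domain causal representation learning," *NeurIPS*, 2023.

[12] S. Timilsina, S. Shrestha and X. Fu, "Identifiable shared component analysis of unpaired multimodal mixtures," *NeurIPS*, 2024.

[13] L. Kong et al., "Partial identifiability for domain adaptation," arXiv:2306.06510, 2023.

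[14] S. Shrestha, S. Timilsina, H.-S. Nguyen and X. Fu, "Domain transfer becomes identifiable via a single alignment," arXiv:2605.17918, 2026.

[15] S. Syrota, A. Lopez I Serrano, J. Franck and S. Hauberg, "Identifiable alignment of unpaired representations," arXiv:2611.11460, 2026.

[16] S. Agarwal, E. Connelly, A. Crannell, T. Duff and R. R. Thomas, "A computer vision problem in Flatland," arXiv:2501.05429, 2025.

[17] G. Ottaviani and R. R. Thomas, "When is one pinhole camera image equal to some other pinhole camera image?" arXiv:2603.14172, 2026.

[18] I. Coskun, M. Hadian and D. Zakharov, "Dense PGL-orbits in products of Grassmannians," arXiv:1405.0079, 2014.

[19] L. Peng and M. C. Tsakiris, "Homomorphic sensing of subspace arrangements," arXiv:2006.05158, 2020.

[20] R. Balan, P. Casazza and D. Edidin, "On signal reconstruction without phase," *Applied and Computational Harmonic Analysis*, 2006.

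[21] G. Bresler, D. Cartwright and D. Tse, "Feasibility of interference alignment for the MIMO interference channel," *IEEE Transactions on Information Theory*, 2014.

[22] M. Artetxe, G. Labaka and E. Agirre, "Learning bilingual word embeddings with (almost) no bilingual data," *ACL*, 2017.

[23] F. R. Gantmacher, *The Theory of Matrices*, vol. 1, Chelsea, 1959.

[24] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[25] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012.

[26] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
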